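# Learning Curves of Soft Margin Classifiers for Non-Gaussian Patterns in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning curve of the Soft Margin Classifier (SMC) on a linearly separable task, without assuming Gaussian patterns and without taking the thermodynamic limit. For $M=\alpha N$ examples, any slack exponent $k\ge1$ and any hyperparameter in the range $1/\alpha\ll C\ll\alpha^2$, we prove an explicit formula for the generalization error, with a relative error that vanishes uniformly in the dimension $N\ge2$. The formula covers all well-conditioned log-concave distributions and many heavy-tailed ones, with or without a threshold. The decay $\alpha^{-2/3}$, found with replicas for Gaussian patterns, is universal in the log-concave class. Its prefactor is not: a drift of the hyperplane, absent from the isotropic Gaussian model, contributes at the same order. For rougher distributions every exponent between $1/3$ and $2/3$ occurs.

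## I. Introduction

A perceptron with weights $w\in\mathbb R^N$ and threshold $b$ assigns to a pattern $x$ the class $\operatorname{sign}(w\cdot x+b)$. Given $M=\alpha N$ examples $(x_\mu,\tau_\mu)$, the SMC of Cortes and Vapnik [1] minimizes

$$
\tfrac12|w|^2+C\sum_{\mu=1}^M\ell(h_\mu),\qquad h_\mu=\tau_\mu(w\cdot x_\mu+b),\qquad \ell(h)=(1-h)_+^k .\tag{1}
$$

The slack variables have been eliminated in (1), and $C=\infty$ denotes the hard margin machine. The generalization error $\epsilon_g$ is the probability that a new example has $h\le0$.

Risau-Gusman and Gordon [2] studied this classifier with the replica method, for isotropic Gaussian patterns, $b=0$ and $k=1,2$. Letting first $N\to\infty$ and then $\alpha\to\infty$, they found for a linearly separable rule

$$
\epsilon_g\simeq\epsilon_0\,C^{-1/6}\alpha^{-2/3}.\tag{2}
$$

They also found that tuning $C$ restores the decay $1/\alpha$.

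The replica equations have since been proved for Gaussian patterns at fixed $\alpha$ and $C$ [3,4]. Universality results cover patterns whose relevant projections are nearly Gaussian [5]. Recent work treats genuinely non-Gaussian data [6,7]. For smooth losses and under a Poincaré inequality, Ref. [7] proves that the field of a new pattern is a deterministic projection plus an independent Gaussian variable. These theorems keep $\alpha$ bounded and have additive errors. They do not determine $\epsilon_g$ to leading order when it tends to zero as the system grows.

Other results allow $\alpha\to\infty$. Bahadur representations of the support vector machine [8,9] expand around a finite minimizer of the expected loss, which does not exist for the separable tasks considered here. Finite-sample bounds for logistic regression with a strong signal [10,11], and for error-free classifiers under log-concave distributions [12], hold up to constant or logarithmic factors.

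In this paper we obtain the learning curve to leading order, constant included, under three conditions on the two-dimensional marginals of the patterns. We assume no independence of coordinates, no concentration inequality and no relation between $N$ and $\alpha$. To our knowledge this is the first proof of the $2/3$ law for general log-concave patterns.

Section II gives the model and the main theorem. Section III derives the learning curves, and Section IV treats the choice of $C$. Sections V and VI discuss the method and its limits. Proofs are in the Appendix.

## II. Boundary layer approach

The examples are independent and identically distributed. Put $X=\sqrt N x$. The teacher has a unit vector $e$ and a shift $\delta$, and the labels are

$$
\tau=\operatorname{sign}Z,\qquad Z=e\cdot X-\delta .
$$

Let $X_\perp$ be the component of $X$ orthogonal to $e$, and write $w=\sqrt N(me+v_\perp)$ with $v_\perp\perp e$. We treat two cases together:

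- *Without threshold:* $b=\delta=0$, $Y=X_\perp$ and $v=v_\perp$.
- *With threshold:* $Y=(X_\perp,1)$ and $v=(v_\perp,b+m\delta)$.

In both cases $h=m|Z|+\tau\,v\cdot Y$. If (1) has several minimizers, any measurable choice is allowed.

We assume that the law of $(Z,Y)$ has the form $dz\,\pi_z(dy)$, with finite measures $\pi_z$. Put $p=k+4$. We call the distribution *regular*, with constant $\Lambda$ and exponent $\beta\in(0,1]$, if for every $z$, every unit vector $u$ and every Borel function with $|\phi(s)|\le(1+|s|)^p$,

$$
\int(1+|u\cdot y|)^p\,\pi_z(dy)\le\Lambda,\tag{R1}
$$

$$
\Big|\int\phi(u\cdot y)\,(\pi_z-\pi_0)(dy)\Big|\le\Lambda|z|^\beta,\tag{R2}
$$

$$
\int(u\cdot y)^2\,\pi_0(dy)\ge1/\Lambda.\tag{R3}
$$

Throughout, $c$, $K$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive and depend only on $k,\Lambda,\beta$. They never depend on $N$, $M$ or $C$.

Let $f_0$ be the total mass of $\pi_0$, which is the density of $Z$ at zero. Let $\mathbb E_0$ be the average under $\pi_0/f_0$, that is, over the patterns lying on the teacher's hyperplane. Put

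$$
S=\mathbb E_0\,YY^{\mathsf T},\qquad c_0=\frac{2f_0}{k+1},\qquad \psi(t)=k(1-t)^{k-1}\mathbf 1\{t<1\}.
$$

By (R1) and (R3), $f_0$ and the eigenvalues of $S$ lie in $[c,K]$.

Two deterministic order parameters describe the classifier. The *inverse margin* $\rho$ and the *drift* $\bar v$ are defined by

$$
\rho=C\alpha\,\mathbb E\big[|Z|\psi(\rho|Z|)\big],\qquad
\bar v=\frac{\rho}{2kf_0}S^{-1}\,\mathbb E\big[\psi(\rho|Z|)\,\tau Y\big].\tag{3}
$$

The first equation has a unique positive solution, because its right side is positive, continuous and non-increasing in $\rho$. With $G$ a standard normal variable independent of $Y$ and included in the average, define

$$
\bar\epsilon=\frac{f_0}{\rho}\;\mathbb E_0\left|\,\bar v\cdot Y+G\sqrt{\frac{\rho\;Y\cdot S^{-1}Y}{2(2k-1)f_0M}}\,\right| .\tag{4}
$$

**Theorem 1.** *Let the distribution be regular, $N\ge2$ and $k\ge1$. Suppose that*

$$
\eta:=(C/\alpha^2)^{1/6}+(C\alpha)^{-\beta/3}\le c .
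$$

*Then*

$$
\left|\frac{\mathbb E\,\epsilon_g}{\bar\epsilon}-1\right|\le K\eta^{1/36},\qquad
\mathbb E\left|\frac{\epsilon_g}{\bar\epsilon}-1\right|\le K\big(\eta^{1/36}+N^{-1/2}\big).\tag{5}
$$

*Moreover,*

$$
\rho^3=c_0C\alpha\,(1+O(\eta)),\qquad |\bar v|\le K\rho^{-\beta},\qquad
\bar\epsilon\asymp(\rho\alpha)^{-1/2}+|\bar v|/\rho .\tag{6}
$$

Thus (4) is the average learning curve in every dimension, and also the typical one when $N$ is large. The main class of examples is the following.

**Proposition 2.** *Let $X$ be centered, with a log-concave density and a covariance between $\kappa^{-1}I$ and $\kappa I$. If $\delta\ne0$, suppose that both classes have probability at least $1/\kappa$. Then, for every teacher direction, the distribution is regular with $\beta=1$ and $\Lambda=\Lambda(k,\kappa)$. Furthermore, uniformly in this class,*

$$
\mathbb E_0\Big|\sqrt{Y\cdot S^{-1}Y/N}-1\Big|\to0\qquad(N\to\infty).
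$$

Regularity is also preserved by mixtures, and it allows heavy tails. For example, it holds if $Z$ has a bounded Lipschitz density that is positive at zero, and $Y$ is independent of $Z$ and isotropic, with bounded marginal moments of order $k+4$.

## III. Learning curves

Below, $\simeq$ means that the ratio of the two sides tends to one, in $L^1$ when it is random.

### A. The linear rule

For the distributions of Proposition 2 and fixed $C$, the first term of $\bar\epsilon$ in (6) has order $\alpha^{-2/3}$ and the second has at most that order. Hence

$$
\mathbb E\,\epsilon_g\asymp\alpha^{-2/3}
$$

for large $\alpha$, with constants depending only on $C,k,\kappa$.

If $N\to\infty$ and $\eta\to0$, at arbitrary relative rates, Proposition 2 reduces (4) to

$$
\epsilon_g\simeq\mathbb E_0\left|\frac{f_0}{\rho}\,\bar v\cdot Y+\sqrt{\frac\pi2}\,\frac{\epsilon_0\,G}{C^{1/6}\alpha^{2/3}}\right|,\qquad
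\epsilon_0=\frac{f_0^{1/3}}{\sqrt{\pi(2k-1)}}\Big(\frac{k+1}2\Big)^{1/6}.\tag{7}
$$

Shifting a centered normal variable increases its mean absolute value. So (2), with this $\epsilon_0$, is an asymptotic lower bound throughout the class. It is attained when $\bar v=0$, for example when $\mathbb E[Y|Z]=0$.

The isotropic Gaussian model without threshold is such a case. There $\epsilon_0\approx0.415$ for $k=1$ and $\epsilon_0\approx0.257$ for $k=2$. Formula (4) also gives the finite-size factor: uniformly in $N\ge2$,

$$
\mathbb E\,\epsilon_g\simeq\sqrt{\frac2N}\,\frac{\Gamma(N/2)}{\Gamma((N-1)/2)}\;\frac{\epsilon_0}{C^{1/6}\alpha^{2/3}} .
$$

To evaluate the drift in general, let $g(z)=\int y\,\pi_z(dy)$. Then

$$
\mathbb E[\psi(\rho|Z|)\tau Y]=\int_0^\infty\psi(\rho z)\,[g(z)-g(-z)]\,dz .
$$

Suppose that $g$ is differentiable at zero, uniformly in $N$. Since $\int_0^1t\psi(t)\,dt=1/(k+1)$, equation (7) becomes, at fixed $C$,

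$$
\alpha^{2/3}\epsilon_g\simeq\mathbb E_0\left|\frac{D}{k(k+1)(c_0C)^{2/3}}+\sqrt{\frac\pi2}\,\frac{\epsilon_0\,G}{C^{1/6}}\right|,\qquad D=Y\cdot S^{-1}g'(0).\tag{8}
$$

The two contributions have the same power of $\alpha$ and different powers of $C$.

For Gaussian $X$ with covariance $\Sigma$ and no threshold, $g'(0)=f_0(\Sigma e)_\perp/(e\cdot\Sigma e)$. Inverting $\Sigma$ by blocks gives the variance of $D$, and

$$
\alpha^{2/3}\epsilon_g\simeq\left[\frac{\epsilon_0^2}{C^{1/3}}+\frac{2f_0^2\,\big(e\cdot\Sigma^{-1}e-(e\cdot\Sigma e)^{-1}\big)}{\pi k^2(k+1)^2(c_0C)^{4/3}}\right]^{1/2}.
$$

The drift can also occur for isotropic patterns with independent coordinates. Let $X_2$ be uniform on $[-\sqrt3,\sqrt3]$, let the other coordinates be standard normal, and take $e=(1,1,0,\dots,0)/\sqrt2$. Then $|g'(0)|=f_0|1-2s^2|\ne0$, where $s^2\approx0.66$ is the variance of a standard normal variable conditioned on $[-\sqrt3,\sqrt3]$.

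### B. The shifted linear rule

In Ref. [2] the student has no threshold, so a teacher with $\delta\ne0$ is unrealizable. With the threshold in (1) the rule becomes realizable and Theorem 1 applies.

For isotropic Gaussian patterns, $S=I$ and $f_0=(2\pi)^{-1/2}\exp(-\delta^2/2)$. Equation (8) holds with the constant $D=-\delta f_0$. The drift here is a displacement of the threshold, caused by the unequal numbers of patterns on the two sides of the margin.

### C. Rough distributions

Fix $\beta\in(0,1]$ and take no threshold. Multiply the standard Gaussian density of $(Z,Y)$ by

$$
1+\tfrac12\operatorname{sign}(zy_1)\min(|z|^\beta,1).
$$

The result is regular with exponent $\beta$, and $S=I$. Only the first component of $g$ is nonzero. It is odd and of order $z^\beta$ for small $z>0$, so $|\bar v|\asymp\rho^{-\beta}$. At fixed $C$, Theorem 1 gives

$$
\mathbb E\,\epsilon_g\asymp\alpha^{-(1+\beta)/3}.
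$$

Every exponent in $(1/3,2/3]$ therefore occurs, and no $\beta<1$ suffices for the $2/3$ law.

## IV. Optimization of the hyperparameter

Outside the range of Theorem 1 we have an upper bound without logarithmic factors.

**Theorem 3.** *For every regular distribution, all $N\ge2$, $M\ge1$ and $0<C\le\infty$,*

$$
\mathbb E\,\epsilon_g\le K\left[\alpha^{-1}+C^{-1/6}\alpha^{-2/3}+(C\alpha)^{-(1+\beta)/3}\right].
$$

Let $\alpha\to\infty$ and $C\alpha\to\infty$. If $C/\alpha^2\to0$, Theorem 1 gives $\alpha\,\mathbb E\epsilon_g\ge c(\alpha^2/C)^{1/6}\to\infty$. Applying this to subsequences and using Theorem 3, we obtain

$$
\mathbb E\,\epsilon_g=O(1/\alpha)\quad\Longleftrightarrow\quad\liminf C/\alpha^2>0 .
$$

This holds for every regular distribution and every $k$. For log-concave patterns, no algorithm improves on the order $1/\alpha$ uniformly over teachers [12].

In the log-concave class, the ratio of the drift term to the Gaussian term in (7) is $O(C^{-1/2})$. Hence, for $N\to\infty$ and $1\ll C\ll\alpha^2$, the law (2) holds for the whole class, and the distribution enters only through $f_0$.

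## V. Discussion

Essentially only the patterns in a layer of width $1/\rho$ around the teacher's hyperplane affect the classifier. There are of order $M/\rho$ of them. Their fluctuations tilt the hyperplane by an angle of order $(\rho\alpha)^{-1/2}$. A Lipschitz variation of the distribution across the layer tilts it by at most order $\rho^{-2}$. The quadratic regularization sets $\rho\asymp\alpha^{1/3}$, which is exactly where these two angles are comparable.

Several parts of this picture have precedents. The first scale appears in the logistic regression bounds of Refs. [10,11], and Ref. [11] also uses conditions on two-dimensional marginals. Ji et al. [13] use a Lipschitz condition on such marginals to control the direction of the logistic minimizer. A boundary layer governs online learning in Ref. [14], and the balance of the two angles resembles that in Horowitz's smoothed maximum score estimator [15]. The form of (4), a projection plus a Gaussian variable, is the one found at fixed $\alpha$ in Refs. [6,7].

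The proof uses the convexity argument of Hjort and Pollard [16]. Its usual input is a two-sided uniform quadratic approximation of the cost, which our moment assumptions do not provide in high dimension. We prove a uniform bound only from below, by truncation in the spirit of Mendelson's small-ball method [17]. The upper bound is needed at a single random point, where it follows by removing one example, as in the cavity method. This is what makes the estimates independent of $N$.

## VI. Conclusion

We have proved the $2/3$ law of soft margin classifiers, with its exact prefactor, for well-conditioned log-concave patterns in every dimension and for every slack exponent. We have also identified the drift term and the smoothness on which the exponent depends.

Two questions are left open. When $C$ is of order $\alpha^2$ or larger we prove only the bound $K/\alpha$, and do not decide whether the optimal constants $0.488$ and $0.449$ of Ref. [2] are universal. Unrealizable rules are not treated. The exponent $1/36$ in (5) has not been optimized.

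## Appendix

We use Chernoff's bound and the following standard results.

- **Rosenthal's inequality** [18]. For independent centered vectors $d_\mu$ in a Hilbert space and $p\ge2$,
$$\mathbb E\Big|\sum d_\mu\Big|^p\le K_p\Big[\Big(\sum\mathbb E|d_\mu|^2\Big)^{p/2}+\sum\mathbb E|d_\mu|^p\Big].$$
- **Symmetrization and contraction** [19, Lemma 6.3 and Theorem 4.12]. If $\phi(t,\cdot)$ vanishes at zero and is $\omega(t)$-Lipschitz, then for independent $(t_\mu,W_\mu)$,
$$\mathbb E\sup_{|\theta|\le R}\Big|\sum_\mu\big[\phi(t_\mu,\theta\cdot W_\mu)-\mathbb E\phi(t_\mu,\theta\cdot W_\mu)\big]\Big|^2\le16R^2\sum_\mu\mathbb E\,\omega(t_\mu)^2|W_\mu|^2 .$$
- **The Efron–Stein inequality** [20, Theorem 3.1]. For a function $T$ of independent variables, $\operatorname{Var}T\le\sum\mathbb E(T-T_\mu)^2$ whenever $T_\mu$ does not depend on the $\mu$-th variable.
- **The mean central limit theorem** [21]. A sum of independent real variables $T_\mu$ with total variance $s^2$ is within Wasserstein distance $s^{-2}\sum\mathbb E|T_\mu-\mathbb ET_\mu|^3$ of the normal law with the same mean and variance.
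- **The Vapnik–Chervonenkis inequality** [22]. For $j\ge K_\gamma N$ independent samples in dimension at most $N$, the frequencies of all half-spaces are within $\gamma$ of their probabilities, except with probability $K_\gamma\exp(-c_\gamma j)$.

### A. Two estimates of the error

Put $\Phi(v)=\mathbb E_0|v\cdot Y|$. By (R1) and Minkowski's inequality,

$$
\int|y|^j\,\pi_z(dy)\le KN^{j/2}\qquad(0\le j\le p).\tag{A1}
$$

Comparing second and fourth moments by Hölder's inequality gives $\Phi(v)\asymp|v|$ and $\mathbb E_0|Y|\asymp\sqrt N$. The Paley–Zygmund inequality gives a constant $c_1>0$ with $\pi_0(|u\cdot y|>c_1)\ge c_1$ for all unit $u$.

**Lemma 1.** *If $m>0$, then $\epsilon_g=f_0\Phi(v/m)+O(|v/m|^{1+\beta})$.*

*Proof.* By scaling take $m=1$. The case $v=0$ is trivial. Otherwise

$$
\epsilon_g=\int_0^\infty\big[\pi_z(v\cdot y\le-z)+\pi_{-z}(v\cdot y\ge z)\big]\,dz .
$$

Replacing both measures by $\pi_0$ gives $f_0\Phi(v)$. By (R2), the change is at most $2\Lambda\int_0^\infty z^\beta(1+z/|v|)^{-p}dz\le K|v|^{1+\beta}$. ∎

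**Lemma 2.** *Suppose $1\le\varrho\le\alpha$ and $\varrho^3\le K_0C\alpha$, with $C=\infty$ allowed. Then $\mathbb E\epsilon_g^4\le K\varrho^{-4}$, where $K$ may also depend on $K_0$.*

*Proof.* Put $n=M/\varrho\ge N$. Each training error has $\ell\ge1$. Comparing the minimizer with $(m,v)=(\varrho,0)$, the number of training errors is at most

$$
\#\{\mu:|Z_\mu|<1/\varrho\}+K_0n/2.\tag{A2}
$$

For $C=\infty$ there are no errors. The first term of (A2) is binomial with mean at most $2\Lambda n$.

Let $K\le L\le c\varrho$. For unit $u$, consider the event

$$
E_u=\{|Z|\le L/\varrho,\ \tau u\cdot Y<-c_1\}.
$$

By (R2) it has probability at least $c_1L/(2\varrho)$. The strip $|Z|\le L/\varrho$ has probability at most $2\Lambda L/\varrho$. Thus each $E_u$ has conditional probability at least $c_1/(4\Lambda)$ in the strip, where it is a half-space in the variable $\tau Y$.

Apply Chernoff's bound to the number of examples in the strip, and the Vapnik–Chervonenkis inequality to those examples. Except with probability $K\exp(-cLn)$, every $E_u$ contains at least $cLn$ examples. By Chernoff's bound again, this exceeds (A2), up to an exceptional probability of the same form.

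If $mL/\varrho\le c_1|v|$, every example in $E_{v/|v|}$ is an error, and if in addition $v=0$ all examples are errors. Hence the minimizer has $m>0$ and $|v|/m<L/(c_1\varrho)$. Lemma 1 gives

$$
\mathbb P(\epsilon_g>KL/\varrho)\le K\exp(-cL).
$$

For $L>c\varrho$ this is trivial after enlarging $K$. Integrating the tail proves the lemma. ∎

### B. Expansion of the cost

Assume from now on that $\eta\le c$. For every $\varrho>0$, (R2) gives

$$
\varrho^2\,\mathbb E[|Z|\psi(\varrho|Z|)]=c_0+O(\varrho^{-\beta}).
$$

By monotonicity in (3), $\rho$ exceeds any prescribed constant once $C\alpha$ is large. Therefore

$$
\rho^3/(C\alpha)=c_0+O(\rho^{-\beta}).\tag{A3}
$$

Introduce

$$
t=\rho|Z|,\quad W=(t,\tau Y),\quad n=M/\rho,\quad \sigma=\sqrt{N/n},\quad \Delta=\sigma+|\bar v| .
$$

Then $\sigma^2=\rho/\alpha$ and $\eta\asymp\sigma+\rho^{-\beta}$. Write $\nu_n\phi=n^{-1}\sum_\mu\phi(W_\mu)$. Its mean is

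$$
\nu\phi=\rho\,\mathbb E\phi(W)=\int_0^\infty\!dt\left[\int\phi(t,y)\,\pi_{t/\rho}(dy)+\int\phi(t,-y)\,\pi_{-t/\rho}(dy)\right].
$$

Let $\nu_0$ be the same expression with both measures replaced by $\pi_0$.

Since $\nu_0(\psi(t)\tau Y)=0$, (R2) gives $|\bar v|\le K\rho^{-\beta}$, and so $\Delta\le K\eta$. For real $s,s'$ we have $\mathbb E|s+s'G|\asymp|s|+|s'|$. The moment comparisons of part A then give $\rho\bar\epsilon\asymp\Delta$. This proves (6).

Put $m=\rho(1+a)$ and $\theta=(a,v)$, so that $h=t+\theta\cdot W$. Since $-\psi$ is a subgradient of $\ell$, the remainder

$$
r(t,s)=\ell(t+s)-\ell(t)+\psi(t)s
$$

is nonnegative and convex in $s$, and it vanishes at $s=0$. Divide (1) by $Cn$ and subtract its value at $\theta=0$. This gives the convex function

$$
F(\theta)=-\xi\cdot\theta+\nu_nr(t,\theta\cdot W)+\frac{\rho^3a^2+\rho|v_\perp|^2}{2C\alpha},\qquad
\xi=\nu_n(\psi(t)W)-\Big(\frac{\rho^3}{C\alpha},0\Big).
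$$

Define $Q(\theta)=c_0a^2+kf_0\,v\cdot Sv$ and $H=\operatorname{diag}(3c_0,\,2kf_0S)$. By (A3),

$$
F(\theta)=-\xi\cdot\theta+\tfrac12\theta\cdot H\theta+U(\theta),\qquad
U(\theta)=\nu_nr(t,\theta\cdot W)-Q(\theta)+O(\eta|\theta|^2).\tag{A4}
$$

The quadratic part is minimized at $\hat\theta=(\hat a,\hat v)=H^{-1}\xi$. By (3), $\mathbb E\hat\theta=(0,\bar v)$. Up to a constant vector, $\hat\theta$ is the sum of the independent terms $d_\mu=n^{-1}\psi(t_\mu)H^{-1}W_\mu$. For unit $u$ and $2\le j\le p$, (R1) and (A1) give

$$
\sum_\mu\mathbb E|u\cdot d_\mu|^j\le Kn^{1-j},\qquad
\sum_\mu\mathbb E|d_\mu|^j\le K\sigma^jn^{1-j/2}.\tag{A5}
$$

Rosenthal's inequality yields

$$
\mathbb E|\hat\theta|^p+\mathbb E|\hat\theta-d_1|^p\le K\Delta^p.\tag{A6}
$$

**Lemma 3.** *For $|a|\le1/2$, any $v$ and $0<B\le\infty$,*

$$
\Big|\nu\big[r(t,\theta\cdot W)\mathbf 1\{|v\cdot Y|\le B\}\big]-Q(\theta)\Big|
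\le K\big(\eta|\theta|^2+(1+B^{-1})|\theta|^3+|\theta|^{k+2}\big).
$$

*Proof.* Direct integration gives

$$
J(a,s):=\int_0^\infty r(t,at+s)\,dt=\frac{(1-s)_+^{k+1}}{(k+1)(1+a)}+\frac{a-1}{k+1}+s .
$$

Use Taylor's formula for $|s|\le1/2$, and bound each term by $K|s|^{k+1}$ otherwise. We get $J\le K(a^2+s^2+|s|^{k+1})$ and

$$
J(a,s)=\frac{a^2}{k+1}+as+\frac k2s^2+O(|a|^3+|s|^3+|s|^{k+2}).
$$

Under $\nu_0$, the integral in the lemma equals

$$
f_0\,\mathbb E_0\big[(J(a,s)+J(a,-s))\mathbf 1\{|s|\le B\}\big],\qquad s=v\cdot Y .
$$

The terms $\pm as$ cancel. Removing the indicator from the quadratic terms costs at most $K|\theta|^3/B$ and leaves $Q(\theta)$.

It remains to compare $\nu$ with $\nu_0$. For integers $j\ge1$ let

$$
r_j(t)=r(t,at+j|v|)+r(t,at-j|v|).
$$

By convexity, $r(t,at\pm|v|s)\le r_j(t)$ when $j-1\le|s|\le j$. Hence, for all $s$,

$$
r(t,at\pm|v|s)\le(1+|s|)^p\sum_j j^{-p}r_j(t).
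$$

By (R2), the difference between the two integrals is at most $2\Lambda\rho^{-\beta}\sum_jj^{-p}\int_0^\infty t^\beta r_j\,dt$. The function $r_j$ vanishes for $t>2(1+j|v|)$, so the bound on $J$ gives

$$
\int_0^\infty t^\beta r_j\,dt\le Kj^{k+2}(|\theta|^2+|\theta|^{k+2}).
$$

The series converges because $p=k+4$. ∎

**Lemma 4.** *For $0<2R\le B\le1/4$, the variable $V=\sup_{|\theta|\le R}(-U(\theta))\ge0$ satisfies*

$$
V\le\Xi+K(\eta R^2+R^3/B),\qquad\text{where}\quad\mathbb E\,\Xi^2\le KR^2\sigma^2B .
$$

*Proof.* Let $\tilde r(t,s)$ be $r(t,s)$ with $s$ clipped to $[-2B,2B]$. Then $0\le\tilde r\le r$.

If $|\theta|\le R$ and $|v\cdot Y|\le B$, then $\tilde r(t,\theta\cdot W)=r(t,\theta\cdot W)$. Indeed, no clipping occurs for $t\le2$, and both sides vanish for $t>2$. By (A4) and Lemma 3, the first claim holds with

$$
\Xi=\sup_{|\theta|\le R}|(\nu_n-\nu)\tilde r(t,\theta\cdot W)| .
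$$

The function $\tilde r(t,\cdot)$ is Lipschitz with constant

$$
\omega(t)=\psi(t-2B)-\psi(t+2B).
$$

On $t\ge0$, $\omega$ is bounded by $K$, vanishes for $t\ge3/2$, and has integral $\int_{-2B}^{2B}\psi\le KB$. Contraction and (A1) give

$$
\mathbb E\,\Xi^2\le16R^2\,\nu(\omega^2|W|^2)/n\le KR^2\sigma^2B.\qquad∎
$$

**Lemma 5.** *Let $R=\eta^{-1/18}\Delta$ and $A=\{|\hat\theta|\le R/2\}$. Then $\mathbb E[\mathbf 1_AU(\hat\theta)]\le K\eta^{1/6}\Delta^2$.*

*Proof.* By exchangeability,

$$
\mathbb E[\mathbf 1_A\,\nu_nr(t,\hat\theta\cdot W)]=\rho\,\mathbb E[\mathbf 1_A\,r(t_1,\hat\theta\cdot W_1)] .
$$

The vector $\theta'=(a',v')=\hat\theta-d_1$ is independent of the first example. On $A$ we have $|a'|\le R/2+K/n\le1/2$. Write $\hat\theta\cdot W_1=s+s'$, where

$$
s=\theta'\cdot W_1,\qquad 0\le s'=d_1\cdot W_1\le K\,\mathbf 1\{t_1<1\}(1+|Y_1|^2)/n .
$$

Take $B=\eta^{2/3}$ and $\omega$ as above. Convexity, together with $s'\ge0$, $\psi\ge0$ and $\psi(t_1)\le k$, gives

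$$
r(t_1,s+s')-r(t_1,s)\le s'\big[\psi(t_1)-\psi(t_1+s+s')\big]\le s'\omega(t_1)+\frac{k\,s'(|s|+s')}{2B}.
$$

The last step separates the cases $|s+s'|\le2B$ and $|s+s'|>2B$. By (R1), (A1), (A6) and Cauchy–Schwarz,

$$
\rho\,\mathbb E[s'\omega(t_1)]\le K\sigma^2B,\qquad
\rho\,\mathbb E[s'^2]\le K\sigma^4,\qquad
\rho\,\mathbb E[s'|s|]\le K\sigma^2\Delta .
$$

These terms contribute at most $K\eta^{1/3}\Delta^2$ in total.

Next apply Lemma 3 without truncation, conditionally on $\theta'$, and use (A6):

$$
\rho\,\mathbb E[\mathbf 1\{|a'|\le1/2\}\,r(t_1,s)]\le\mathbb EQ(\theta')+K\eta\Delta^2 .
$$

Since $\mathbb E|d_1|^2\le K\sigma^2/M\le K\sigma^4$, we have $\mathbb EQ(\theta')\le\mathbb EQ(\hat\theta)+K\eta\Delta^2$. Finally,

$$
\mathbb E[\mathbf 1_{A^c}Q(\hat\theta)]\le K\,\mathbb E|\hat\theta|^5/R^3\le K\eta^{1/6}\Delta^2 .
$$

Inserting these bounds in (A4) proves the lemma. ∎

### C. Location of the minimizer

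Let $\theta^*$ minimize $F$. Use Lemma 4 with $R=\eta^{-1/18}\Delta$ and $B=\eta^{2/3}$, which are admissible for small $\eta$. It gives $\mathbb EV\le K\eta^{1/6}\Delta^2$.

The variable $\mathbf 1_A(V+U(\hat\theta))$ is nonnegative. By Lemma 5, (A6) and Markov's inequality, the event

$$
\Omega=A\cap\{V+U(\hat\theta)\le\eta^{1/9}\Delta^2\}
$$

satisfies $\mathbb P(\Omega^c)\le K\eta^{1/18}$. On $\Omega$, for all $|\theta|\le R$,

$$
F(\theta)-F(\hat\theta)\ge c|\theta-\hat\theta|^2-\eta^{1/9}\Delta^2 .
$$

The right side is positive on the sphere of radius $K\eta^{1/18}\Delta\le R/2$ around $\hat\theta$. By convexity, every minimizer lies inside that sphere. Lemma 1 then shows that, on $\Omega$,

$$
|\rho\epsilon_g-f_0\Phi(\hat v)|\le K(\eta^{1/18}\Delta+R^2+\eta R)\le K\eta^{1/18}\Delta .
$$

To control $\Omega^c$, apply Lemma 4 with $B=1/4$ and a radius $R'\le R_0$, where $R_0$ is a small constant. If $|\theta^*|\ge R'$, convexity and $F(0)=0$ give a point with $|\theta|=R'$ and $F(\theta)\le0$. By (A4) this forces $cR'^2\le|\xi|R'+\Xi$. Chebyshev's inequality gives

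$$
\mathbb P(|\theta^*|\ge R')\le K\Delta^2/R'^2\qquad(0<R'\le R_0).
$$

When $|\theta^*|<R_0$, Lemma 1 gives $\rho\epsilon_g\le K|\theta^*|$. Consequently,

$$
\mathbb E[\rho\epsilon_g;\ \Omega^c,\ |\theta^*|<R_0]\le K\int_0^{R_0}\min\Big(\mathbb P(\Omega^c),\frac{K\Delta^2}{R'^2}\Big)dR'\le K\eta^{1/36}\Delta .
$$

By Hölder's inequality and Lemma 2 with $\varrho=\rho$,

$$
\mathbb E[\rho\epsilon_g;\ |\theta^*|\ge R_0]\le K\Delta^{3/2}.
$$

Also $\mathbb E[\Phi(\hat v);\Omega^c]\le K\eta^{1/36}\Delta$, by (A6) and Cauchy–Schwarz. Altogether,

$$
\mathbb E\,|\rho\epsilon_g-f_0\Phi(\hat v)|\le K\eta^{1/36}\Delta.\tag{A7}
$$

### D. Proofs of Theorems 1 and 3

Fix $y\ne0$. The variable $y\cdot\hat v$ is a sum of independent terms, with mean $y\cdot\bar v$. Using (R2) and $\int_0^1\psi^2=k^2/(2k-1)$, its variance is

$$
\frac{\nu[\psi(t)^2(y\cdot S^{-1}Y)^2]}{4k^2f_0^2\,n}-\frac{(y\cdot\bar v)^2}{M}
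=\frac{y\cdot S^{-1}y}{2(2k-1)f_0\,n}\,(1+O(\eta)).
$$

By (A5), the third absolute moments sum to at most $K|y|^3/n^2$. By the mean central limit theorem, replacing $y\cdot\hat v$ by a normal variable changes its mean absolute value by at most $K|y|/n$. Averaging over $y$ with $\mathbb E_0$ gives

$$
|f_0\,\mathbb E\Phi(\hat v)-\rho\bar\epsilon|\le K(\sqrt N/n+\eta\sigma)\le K\eta\Delta.\tag{A8}
$$

For the fluctuations, put $\Phi_\sigma(v)=\mathbb E_0\sqrt{(v\cdot Y)^2+\sigma^4}$. Then $0\le\Phi_\sigma-\Phi\le\sigma^2$. The gradient of $\Phi_\sigma$ is bounded by $K$, and its Hessian by $K/\sigma^2$.

Let $d'_\mu$ be the $v$-component of $d_\mu$. Then

$$
\Phi_\sigma(\hat v)-\Phi_\sigma(\hat v-d'_\mu)=\nabla\Phi_\sigma(\hat v-d'_\mu)\cdot d'_\mu+O(|d'_\mu|^2/\sigma^2),
$$

and the gradient here is independent of $d'_\mu$. The Efron–Stein inequality and (A5) give $\operatorname{Var}\Phi_\sigma(\hat v)\le K/n=K\sigma^2/N$. Hence

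$$
\mathbb E\,|\Phi(\hat v)-\mathbb E\Phi(\hat v)|\le K\sigma(\sigma+N^{-1/2}).\tag{A9}
$$

Since $\rho\bar\epsilon\asymp\Delta$, estimates (A7)–(A9) prove (5), and with it Theorem 1. ∎

Theorem 3 follows from Theorem 1 when $\eta\le c$. It is trivial when $C\alpha\le K$ or $\alpha\le1$. In the remaining case $C\ge c\alpha^2$, and Lemma 2 applies with $\varrho=\alpha$. ∎

### E. Proof of Proposition 2

Here constants depend on $k$ and $\kappa$. Define $\pi_z$ by restricting the density of $X$ to the hyperplane $Z=z$. Fix a unit vector $u\perp e$, and let $q(z,s)$ be the density of $(Z,u\cdot X)$ obtained by integrating over the other coordinates. It is log-concave by Prékopa's theorem.

An isotropic log-concave density in the plane is at least $c$ on the disc of radius $1/9$ around the origin, and at most $K\exp(-c|x|)$ everywhere ([23]; see the summary in [12, Section 3]). Chebyshev's inequality gives $|\delta|\le K$. Hence

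$$
q(z,s)\le K\exp(-c|z|-c|s|),\tag{A10}
$$

and $q\ge c$ on a disc of radius $c$ around $(-\delta,0)$.

Suppose $\delta>0$. The half-plane $z>0$ has mass at least $1/\kappa$. By (A10), it contains a point with $c\le z\le K$, $|s|\le K$ and $q\ge c$. By log-concavity, $q\ge c$ on the convex hull of this point and the disc. The case $\delta<0$ is symmetric. In all cases, $q\ge c$ on a closed disc of radius $r_0\ge c$ around a point $(0,s_0)$ with $|s_0|\le K$.

For $|z|\le r_0/2$, put

$$
\gamma=\frac{|z|}{r_0},\qquad \gamma'=\frac{|z|}{r_0+|z|},\qquad T_\gamma s=(1-\gamma)s+\gamma s_0 .
$$

We have the convex combinations

$$
(z,T_\gamma s)=(1-\gamma)(0,s)+\gamma\,(r_0\operatorname{sign}z,\,s_0),
$$

$$
(0,T_{\gamma'}s)=(1-\gamma')(z,s)+\gamma'\,(-r_0\operatorname{sign}z,\,s_0).
$$

Log-concavity and the bound $q\le K$ give

$$
\exp(-K|z|)\,q(0,T_\gamma^{-1}s)\le q(z,s)\le\exp(K|z|)\,q(0,T_{\gamma'}s).
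$$

For $0<\lambda\le K$, the set $\{s:q(0,s)>\lambda\}$ is an interval contained in $[-D_\lambda,D_\lambda]$, where $D_\lambda=K(1+\log(K/\lambda))$. The maps $T_\gamma$ and $T_{\gamma'}^{-1}$ move its endpoints by at most $K|z|D_\lambda$. The integral of $(1+|s|)^p$ over the resulting symmetric difference is at most $K|z|D_\lambda^{p+1}$. Integrating over $\lambda$, and using (A10) for the exponential factors, we obtain

$$
\int(1+|s|)^p\,|q(z,s)-q(0,s)|\,ds\le K|z|.\tag{A11}
$$

For $|z|>r_0/2$ this follows directly from (A10).

Every unit linear form in $Y$ equals $a_1\,u\cdot X+a_2$ for some such $u$, with $a_1^2+a_2^2=1$. Thus (A10) gives (R1), and (A11) gives (R2). Condition (R3) follows from

$$
\int_{s_0-r_0}^{s_0+r_0}(a_1s+a_2)^2\,ds\ge c .
$$

For the last assertion, let $\tilde X$ be $X_\perp$ centered and whitened under $\mathbb E_0$. It is isotropic and log-concave in dimension $N-1$. Klartag's thin shell theorem [24] states that $|\tilde X|/\sqrt{N-1}\to1$ in probability, uniformly over such vectors. Bounded second moments give convergence in $L^1$.

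Each of $Y\cdot S^{-1}Y$ and $|\tilde X|^2$ is the sum of squares of an $\mathbb E_0$-orthonormal basis of a space of affine functions of $X_\perp$. Each of these two spaces has codimension at most one among all affine functions. Completing either basis adds at most one square, of mean one, and gives the same total. Therefore

$$
\mathbb E_0\big|Y\cdot S^{-1}Y-|\tilde X|^2\big|\le2,
$$

which finishes the proof. ∎
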